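# The Exact Dimension-Free Bias Threshold for Escaping a Ball Around a Sharp Local Minimum

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how far the escape condition of Feng, Zhang and Lavaei for perturbed projected gradient flows can be relaxed. Suppose that the drift has norm at most $E$ on a ball of radius $r$, and that on each time window of length $\delta$ a continuous perturbation has a component of at least $\epsilon$ along some direction. The known condition for leaving the ball is $\epsilon>E+2r/\delta$. We prove that eventual exit is guaranteed, for all such problems and perturbations in all dimensions, if and only if $\epsilon\ge\Phi:=\min_{0<\theta\le\pi/2}\sqrt{E^2+(2r\theta/\delta)^2}/\sin\theta$. The required window is therefore of order $r/\sqrt{\epsilon^2-E^2}$ rather than $r/(\epsilon-E)$. Below the threshold, we construct smooth problems and perturbations with a stable feasible trajectory that never leaves the region of attraction of a non-global minimum. For fixed $E\delta/r$ and $\epsilon=(1-\eta)\Phi$ with small $\eta>0$, we show that dimension of order $1/\eta$ and perturbation amplitude of order $\Phi/\sqrt\eta$ are necessary and sufficient for such a trap.**

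## I. Introduction

Perturbing a first-order method is a standard way to move it out of a poor local minimum. The effect has been explained through a smoothed objective [7] and through a decrease in the trace of the Hessian [2]. For equality constrained problems, Feng, Zhang and Lavaei [6] proposed a pathwise explanation. They call a perturbation $(\delta,\epsilon)$-biased if it pushes with strength $\epsilon$ along some direction throughout each window of length $\delta$. They show that it expels every trajectory from a region of radius $r$, on which the drift is at most $E$, provided that $\delta(\epsilon-E)>2r$. We are not aware of a later improvement of this condition or of a converse.

Related results concern other models. The works [4], [5] give sufficient conditions under which time variation of the data removes spurious solutions. The intensity of an attractor [8], [13] is an amplitude below which *no* input causes escape, and [14] finds a sharp bound of this kind for scalar systems. The question raised by [6] is when *every* input in a class causes escape. An inverse-square law between duration and excess amplitude is derived in [10] for a parameter that briefly crosses a fold. A law with the same exponent appears below, although here it comes from the rotation of the input.

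This paper finds the exact dimension-free answer to the question of [6]. The argument in [6] examines a single window. Overlapping windows carry more information: to keep a trajectory confined, the direction of the bias must keep turning, and the drift cannot fully oppose all of these directions at once. We obtain three results about the quantity $\Phi$ in the abstract.

1. If $\epsilon>\Phi$, no trajectory stays in the ball for longer than $2r/(\epsilon-\Phi)$. The required window is shorter than that of [6] by a factor that is unbounded as $\epsilon\downarrow E$. In exchange, exit may take several windows.
2. If $\epsilon<\Phi$, some smooth problem and some biased sum of sinusoids produce an exponentially stable trajectory that never escapes. The number of constraints can be prescribed, but the dimension depends on $\epsilon$.
3. For fixed $E\delta/r$, the dimension and the amplitude of this example have the best possible orders as $\epsilon\uparrow\Phi$. In particular, exit also occurs at $\epsilon=\Phi$.

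Several tools are borrowed. The multiplier in Section III is an equioscillating entire function of the kind studied in classical approximation theory [3]. Section IV uses a Jackson kernel, and a small fast ripple in the spirit of Nash's construction [9]. The determinant argument at the end of Section V is the elliptical potential argument from the bandit literature [1], [11].

Section II describes the model and the threshold. Sections III, IV and V prove the three results in turn. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. Dynamical System Model and the Bias Threshold

Consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)=0,\tag{1}$$
where $g:\mathbb R^n\to\mathbb R^m$ has Jacobian $J_g$. The case $m=0$ is allowed.

**Assumption 1.** *The maps $f$ and $g$ are of class $C^2$, and $J_g$ has rank $m$ everywhere.*

Following [6], [12], fix $\alpha>0$ and define
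$$U_\alpha=-\left[I-J_g^T(J_gJ_g^T)^{-1}J_g\right]\nabla f-\alpha J_g^T(J_gJ_g^T)^{-1}g.\tag{2}$$
We study the dynamics
$$\dot x=U_\alpha(x)+w(t),\tag{3}$$
where $w$ is continuous. Let $B_r$ be the closed Euclidean ball of radius $r>0$ about the origin.

**Assumption 2.** *The bound $\|U_\alpha(x)\|\le E$ holds on $B_r$, where $E>0$.*

**Definition 1** ([6]). *The perturbation $w$ is $(\delta,\epsilon)$-biased over an interval $\mathcal T$ if each $\tau\in\mathcal T$ admits a unit vector $v$ with $\langle w(t),v\rangle\ge\epsilon$ on $[\tau,\tau+\delta]\cap\mathcal T$.*

A solution of (3) is called *trapped* if it lies in $B_r$ for all $t\ge0$. In [6], the radius $r$ is chosen so that $B_r$ contains the region of attraction $R$ of the origin under $\dot x=U_\alpha(x)$. We work with the ball itself for the following reason.

**Proposition 1.** *Under Assumption 1, if $m\ge1$ and the origin is asymptotically stable, then $R$ is unbounded.*

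*Proof.* Since $R$ is a neighborhood of the origin and $J_g(0)\ne0$, it contains a point $x_0$ with $g(x_0)\neq0$. The backward trajectory from $x_0$ stays in $R$. If $R$ were bounded, this trajectory would exist for all $t\le0$ and $g$ would be bounded along it. However, $J_gU_\alpha=-\alpha g$ gives $g(x(t))=e^{-\alpha t}g(x_0)$. □

**Remark 1.** The proof of Theorem 1 in [6] still shows exit from $B_r$ when $\epsilon>E+2r/\delta$. Exit from $B_r$ implies exit from $R$ if $m=0$ and $R\subseteq B_r$. It also does so if the trajectory is feasible and the feasible part of $R$ lies in $B_r$. As in [6], a later return is not excluded. Our counterexamples stay in both $B_r$ and $R$, so they apply to either notion of escape.

**Definition 2.** *With $\rho=2r/\delta$, the bias threshold is*
$$\Phi=\min_{0<\theta\le\pi/2}\frac{\sqrt{E^2+\rho^2\theta^2}}{\sin\theta}.\tag{4}$$

**Proposition 2.** *The minimizer in (4) is the unique $\theta\in(0,\pi/2)$ such that*
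$$\theta(\tan\theta-\theta)=E^2/\rho^2.\tag{5}$$
*It satisfies*
$$\Phi^2=\frac{\rho^2\theta}{\sin\theta\cos\theta}=E^2+\rho^2(\theta^2+\theta\cot\theta).\tag{6}$$
*Moreover,*
$$E^2+\rho^2\le\Phi^2\le E^2+\tfrac{\pi^2}{4}\rho^2\qquad\text{and}\qquad\Phi<E+\rho.\tag{7}$$

*Proof.* The derivative of the quotient in (4) has the sign of $\rho^2\theta(\tan\theta-\theta)-E^2$, and $\theta(\tan\theta-\theta)$ increases from $0$ to $\infty$. This gives (5), and substitution gives (6). The lower bound in (7) follows from $\sin\theta\le\min(1,\theta)$, and the upper bound from evaluating the quotient at $\pi/2$. Finally, $\tan\theta-\theta>\theta^3/3$ implies $2E\rho>\rho^2\theta^2$. Together with $\theta\cot\theta<1$ and (6), this yields $\Phi<E+\rho$. □

For $\epsilon>E$, let $\delta^*$ be the window length at which $\Phi=\epsilon$. By (7),
$$\frac{2r}{\sqrt{\epsilon^2-E^2}}\le\delta^*\le\frac{\pi r}{\sqrt{\epsilon^2-E^2}}.\tag{8}$$
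By (5) and (6), the upper bound is asymptotically exact as $\epsilon\downarrow E$.

In the proofs, we replace $x(t)$ by $x(\delta t/2)/r$. This divides $w$, $\epsilon$, $E$ and $\Phi$ by $\rho$ and reduces the analysis to $r=1$ and $\delta=2$. With $u(t)=-U_\alpha(x(t))$, a trajectory in the ball then satisfies
$$w=\dot x+u,\qquad\|x\|\le1,\qquad\|u\|\le E.\tag{9}$$
From now on, $\theta$ is the solution of (5). In these units,
$$A:=\sqrt{1+\frac{E^2}{\theta^2}}=\sqrt{\frac{\tan\theta}{\theta}}=\frac{\Phi\sin\theta}{\theta}=\frac1{\Phi\cos\theta}.\tag{10}$$
The letters $c$ and $C$ denote positive constants that depend only on $\theta$, that is, only on $E\delta/r$. Their values may change from line to line.

## III. Escape Above the Threshold

Every average of $w$ over one window, with nonnegative weights, has norm at least $\epsilon$. We choose the weights so that the same average of $\dot x+u$ is small. Let $J_0(y)=\frac1\pi\int_0^\pi\cos(y\cos\phi)\,d\phi$ be the Bessel function, and define
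$$K(s)=\tfrac12J_0\big(\theta\sqrt{1-s^2}\big)\quad\text{for }|s|\le1,$$
with $K=0$ elsewhere. Write $\widehat\mu(\omega)=\int e^{-i\omega s}d\mu(s)$ and $\Lambda=\sqrt{\omega^2+\theta^2}$. Let $e_\pm$ be the unit point masses at $\pm1$.

**Lemma 1.** *The kernel $K$ satisfies $K\ge\frac12\cos\theta$ on $[-1,1]$ and*
$$\widehat K(\omega)=\frac{\sin\Lambda}{\Lambda}.\tag{11}$$
*There are an odd measure $D$ and an even measure $H$ with $\widehat D=i\omega\widehat K$ and $\widehat H=\cos\Lambda$. They have the form*
$$D=\tfrac12(e_--e_+)+K_1,\qquad H=\tfrac12(e_-+e_+)+K_2,\tag{12}$$
*where the densities $K_1,K_2$ are smooth on $[-1,1]$ and vanish elsewhere.*

*Proof.* The lower bound holds because $J_0(y)\ge\cos y$ on $[0,\pi/2]$. For (11), average $e^{-i(\theta\zeta_1+\omega\zeta_3)}$ over the unit sphere of $\mathbb R^3$, on which each coordinate is uniform on $[-1,1]$. Rotation invariance gives $\sin\Lambda/\Lambda$, while conditioning on $\zeta_3=s$ gives $\widehat K(\omega)$.

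Since $J_0$ is even and entire, $K$ is smooth on $[-1,1]$, and $K(\pm1)=1/2$. Take $D$ to be its distributional derivative. Identity (11) holds for all real $\theta$ and $\omega$, so rescaling gives
$$\frac{\sin(h\Lambda)}{\Lambda}=\frac12\int_{-h}^hJ_0\big(\theta\sqrt{h^2-s^2}\big)e^{-i\omega s}ds.$$
Differentiating at $h=1$ produces $H$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $w$ be $(\delta,\epsilon)$-biased over $[0,T]$. If a solution of (3) lies in $B_r$ throughout $[0,T]$, then*
$$(\epsilon-\Phi)\,T\le2r.$$

*Proof.* We use the normalization (9). Extend $w$ and $u$ evenly and $x$ oddly to $[-T,T]$, and then extend all three with period $2T$. In the sense of distributions,
$$\dot x=w-u+\mu,$$
where the periodic measure $\mu$ has an atom $2x(0)$ at $0$ and an atom $-2x(T)$ at $T$. Hence
$$K*w=y-K*\mu,\qquad y:=D*x+K*u.$$

The reflections map any interval of length $2$ to a subinterval of $[0,T]$ of length at most $2$. The extended $w$ is therefore still biased. Since $K\ge0$ has integral $\sin\theta/\theta$,
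$$\|(K*w)(t)\|\ge\epsilon\,\frac{\sin\theta}{\theta}\quad\text{for all }t.$$

At each frequency $\omega\in(\pi/T)\mathbb Z$, the Cauchy–Schwarz inequality bounds the Fourier coefficient of $y$:
$$\|\widehat y\|^2=\frac{\sin^2\Lambda}{\omega^2+\theta^2}\,\|i\omega\widehat x+\widehat u\|^2\le\|\widehat x\|^2+\frac{\|\widehat u\|^2}{\theta^2}.$$
By Parseval's identity and (10), the mean of $\|y\|^2$ is at most $A^2$, so the mean of $\|y\|$ is at most $A$. The integral of $\|K*\mu\|$ over one period is at most $4\sin\theta/\theta$. Integrating over one period gives
$$2T\epsilon\,\frac{\sin\theta}{\theta}\le2TA+4\,\frac{\sin\theta}{\theta}.$$
By (10), this is $(\epsilon-\Phi)T\le2$. □

**Remark 2.** Short windows cost little in exit time. If $\epsilon>E$ and $\delta\ge\sqrt2\,\pi r/\sqrt{\epsilon^2-E^2}$, then (7) gives $\epsilon-\Phi\ge(\epsilon-E)/4$. The exit time is then at most $8r/(\epsilon-E)$, which is four times the window that [6] requires.

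**Remark 3.** The proof uses only (9) and the integrability of $w$. By linear interpolation, it covers the iteration $x_{k+1}=x_k+h(U_\alpha(x_k)+w_k)$. If every $L+1$ consecutive vectors $w_k$ have a component of at least $\epsilon$ along a common direction, Theorem 1 applies with $\delta=Lh$.

## IV. Trapping Below the Threshold

The proof of Theorem 1 replaces pointwise bounds by mean-square bounds and ignores the gradient structure of the drift. We now show that neither step affects the threshold.

**Theorem 2.** *Fix $E,r,\delta,\alpha>0$, an integer $m\ge0$ and $\eta\in(0,1/2]$. There exist a smooth problem (1) with $m$ constraints that satisfies Assumptions 1 and 2, and a finite sum of sinusoids $w$, such that:*

1. *The origin is a nondegenerate local minimum that is not global. The feasible part of its region of attraction $R$ consists of the feasible points with $\|x\|<r$.*
2. *The perturbation $w$ is $(\delta,(1-\eta)\Phi)$-biased over $\mathbb R$ and is tangent to the feasible set.*
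3. *The dynamics (3) has a feasible, locally exponentially stable solution that stays in a compact subset of $R\cap\{\|x\|<r\}$.*
4. *$n-m\le C/\eta$ and $\sup_t\|w(t)\|\le C\Phi/\sqrt\eta$, where $C$ depends only on $E\delta/r$.*

The proof uses two lemmas. The first designs the trajectory and the drift along it, and the second finds an objective with this drift. We identify $\mathbb C$ with $\mathbb R^2$ and work in normalized units. For $j\ge0$, set
$$\lambda_j=\big(j+\tfrac12\big)\pi,\quad\omega_j=\sqrt{\lambda_j^2-\theta^2},\quad a_j=\frac{\sqrt2}{\lambda_j},\quad b_j=\frac{\sqrt2\,\theta^2}{\lambda_j\omega_j}.\tag{13}$$
The $\omega_j$ are the frequencies at which $\sin^2\Lambda=1$. The $j$-th coordinate will rotate at frequency $\omega_j$ on a circle of radius $a_j$, against a drift of size $b_j$. The partial fraction expansion of the tangent gives
$$\sum_j\frac2{\omega_j^2}=A^2,\qquad\sum_ja_j^2=1,\qquad\sum_jb_j^2=\theta^2\sum_j\Big(\frac2{\omega_j^2}-\frac2{\lambda_j^2}\Big)=E^2.\tag{14}$$

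**Lemma 2.** *There is a constant $C_0\geq 1$ such that, for all $N\ge C$, the function*
$$w_N(t)=\big(i(\omega_ja_j+b_j)e^{i\omega_jt}\big)_{0\le j<N}$$
*is $(2-2C_0/N,\ \Phi-C/N)$-biased over $\mathbb R$.*

*Proof.* We first show that
$$\sum_{j\ge0}(-1)^j\frac{2\lambda_j}{\omega_j^2}\cos(\omega_jt)=\frac1{\cos\theta}\quad\text{for }|t|<1.\tag{15}$$
Consider the meromorphic function
$$\zeta\mapsto\frac{\zeta\cos\big(t\sqrt{\zeta^2-\theta^2}\big)}{(\zeta^2-\theta^2)\cos\zeta}.$$
On the circles $|\zeta|\in\pi\mathbb N$, its modulus is at most $Ce^{-(1-|t|)|\operatorname{Im}\zeta|}/|\zeta|$. Its integrals over these circles therefore tend to zero. Its residue is $1/(2\cos\theta)$ at each of $\pm\theta$, and $-(-1)^j\lambda_j\omega_j^{-2}\cos(\omega_jt)$ at each of $\pm\lambda_j$. This proves (15).

We compare (15) with the square wave
$$Q(t)=\operatorname{sign}\cos(\pi t/2)=\sum_{j\geq 0}(-1)^j\frac2{\lambda_j}\cos(\lambda_jt).$$
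Let $d_j(t)$ be the $j$-th term of (15) minus the $j$-th term of this series. Since $0\le\lambda_j-\omega_j\le\theta^2/\lambda_j$, we have for $|t|<1$
$$|d_j(t)|\le\frac C{\lambda_j^2},\qquad\sum_jd_j(t)=\frac1{\cos\theta}-1.\tag{16}$$

Next, we truncate the square wave without undershoot. Let $L=\lceil N/2\rceil$ and $h(t)=\sin^2(\pi t/4)$. Let $G$ be the multiple of $\big(\sin(\pi Lt/4)/\sin(\pi t/4)\big)^6$ with integral one over $[-2,2]$. All integrals in this proof are now over that interval. There $h(t)\ge t^2/4$, and the ratio of sines has modulus at most $\min(L,2/|t|)$. The ratio is at least $2L/\pi$ for $|t|\le1/L$. It follows that
$$cN^{-2}\le M:=\int hG\le CN^{-2},\qquad\int h^2G\le CN^{-4}.$$
The even kernel $k=(2-h/M)G$ thus satisfies
$$\int k=1,\qquad\int|k|\le3,\qquad\int t^2|k|\le CN^{-2},$$
and $k(t)\le0$ for $C_0/N\le|t|\le2$, for a suitable $C_0\geq1$.

Put $s_j=\int k(t)\cos(\lambda_jt)\,dt$. Since $k$ is a trigonometric polynomial of degree $3L-2\le2N$ in $\pi t/2$, we have $s_j=0$ for $j\ge N$. Also $|s_j|\le3$ and $|1-s_j|\le C\lambda_j^2/N^2$. Hence
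$$\sum_{j\ge0}\frac{|1-s_j|}{\lambda_j^2}\le\frac CN.\tag{17}$$
Let $|t|\le1-C_0/N$. Then $k(s)\le0$ wherever $Q(t-s)=-1$, and so
$$\sum_js_j(-1)^j\frac2{\lambda_j}\cos(\lambda_jt)=\int k(s)Q(t-s)\,ds\ge1.\tag{18}$$

Finally, define $v(\tau)=\big(i(-1)^j\sqrt2\,s_j\omega_j^{-1}e^{i\omega_j\tau}\big)_{j<N}$. By (14) and (17), $\|v(\tau)\|^2\le A^2+C/N$. Since $\omega_ja_j+b_j=\sqrt2\lambda_j/\omega_j$, relations (16)–(18) give
$$\langle w_N(\tau+t),v(\tau)\rangle=\sum_js_j(-1)^j\frac{2\lambda_j}{\omega_j^2}\cos(\omega_jt)\ge1+\sum_js_jd_j(t)\ge\frac1{\cos\theta}-\frac CN.$$
Dividing by $\|v(\tau)\|$ and using (10) completes the proof. □

A gradient cannot oppose a bounded motion at a constant rate forever, because the objective would grow without bound. The next lemma shows that, up to an arbitrarily small change, this energy balance is the only obstruction for rotating trajectories.

**Lemma 3.** *Let $a'_j>0$ and $b'_j,\omega'_j\in\mathbb R$, for $0\le j\le N$, satisfy*
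$$\sum_j a_j'^2<1,\qquad\sum_j b_j'^2<E^2,\qquad a'_jb'_j\in\mathbb Q,\qquad\sum_j a'_jb'_j\omega'_j=0.\tag{19}$$
*For every sufficiently small $\sigma>0$, there is a smooth coercive $F:\mathbb C^{N+1}\to\mathbb R$ with the following properties. The bound $\|\nabla F\|<E$ holds on $B_1$. The origin is a nondegenerate, non-global local minimum whose region of attraction is the open unit ball. The curve $Z(t)=(a'_je^{i\omega'_jt})_j$ is a locally exponentially stable solution of $\dot z=-\nabla F(z)+w(t)$, where*
$$w(t)=\sigma Z(t)+\big(i(\omega'_ja'_j+b'_j)e^{i\omega'_jt}\big)_j.\tag{20}$$

*Proof.* Fix $r_1$ with $\|a'\|<r_1<1$. Choose a smooth function $\beta$ that equals $1$ on $[0,r_1]$ and near infinity, with $0<\beta\le1$ on $[0,1)$, $\beta(1)=0$ and $\int_0^2s\beta(s)\,ds<0$. Set $\psi(z)=\int_0^{\|z\|}s\beta(s)\,ds$.

Write $\xi_j=|z_j|-a'_j$ and $\Theta=\sum_ja'_jb'_j\arg z_j$. The function $\Theta$ is multivalued, but its gradient is well defined near the torus $\{\xi=0\}$, and $\|\nabla\Theta\|=\|b'\|<E$ on that torus. Choose a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ near the torus. Take its support to be a compact set on which all $z_j\ne0$, $\|z\|<r_1$ and $\|\nabla\Theta\|\le E_1$, for some $E_1<E$.

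Let $0<\sigma<E-E_1$, and let $P$ be a large integer such that all $Pa'_jb'_j$ are integers. Then
$$F=\sigma\psi+\chi\cdot\Big[\frac{\sin(P\Theta)}P+\frac1{P^3}\sum_j\big(1-\cos(P^2\xi_j)\big)\Big]$$
is single-valued, smooth and coercive. As $P\to\infty$, uniformly in $z$,
$$\nabla F(z)=\sigma\beta(\|z\|)z+\chi\cos(P\Theta)\nabla\Theta+O(1/P),$$
and the error vanishes outside the support of $\chi$.

For large $P$, this gives $\|\nabla F\|<E$ on $B_1$. Since $\langle\nabla\Theta,z\rangle=0$, it also gives $\langle\nabla F(z),z\rangle>0$ for $0<\|z\|<1$. The unit sphere consists of equilibria, so the region of attraction of the origin is exactly the open unit ball. Near the origin $F=\sigma\|z\|^2/2$, while $F<0$ on $\|z\|=2$.

Along $Z$, we have $\xi=0$, and a branch of $\Theta$ vanishes by (19). Therefore
$$\nabla F(Z(t))=\sigma Z(t)+\big(ib'_je^{i\omega'_jt}\big)_j,$$
and $Z$ is a solution. In the radial and angular unit vectors of each plane, $\nabla^2F(Z(t))$ is block diagonal with blocks
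$$\begin{bmatrix}\sigma+P&-b'_j/a'_j\\-b'_j/a'_j&\sigma\end{bmatrix}.$$
For large $P$, these blocks are at least $(\sigma/2)I$. By uniform continuity, $\nabla^2F\succeq(\sigma/4)I$ on balls of a fixed radius about all points $Z(t)$. A solution $z$ within this distance of $Z$ satisfies $\frac d{dt}\|z-Z\|^2\le-\frac\sigma2\|z-Z\|^2$, which proves stability. □

*Proof of Theorem 2.* We first treat $m=0$ in normalized units. Let $N$ be large and put $\kappa=1-C_0/N$. For $j<N$, take $a'_j=a_j$ and $\omega'_j=\kappa\omega_j$. Choose $b'_j\in(0,\kappa b_j]$ within $N^{-2}$ of $\kappa b_j$ so that $a'_jb'_j$ is rational. By (13) and (14), there is a rational $c_1>0$, depending only on $\theta$, such that
$$\sum_{j<N}a_j'^2<1-\frac{c_1}N,\qquad\sum_{j<N}b_j'^2<E^2-\frac{c_1}N.$$
To restore the energy balance, add one small fast circle on which the drift assists the motion:
$$a'_N=-b'_N=\sqrt{\frac{c_1}N},\qquad\omega'_N=\frac N{c_1}\sum_{j<N}a'_jb'_j\omega'_j.$$
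Now (19) holds. Moreover, $0<\omega'_N\le CN$, because $\sum_ja_jb_j\omega_j=\theta^2$.

Apply Lemma 3 with $\sigma\le1/N$. The first $N$ coordinates of (20) differ from $\kappa w_N(\kappa t)$ by at most $2/N$ in norm. By Lemma 2, $w$ is $(2,\Phi-C/N)$-biased. Each of its first $N$ coordinates has modulus at most $C$, and the last has modulus at most $C\sqrt N$. Hence $\|w\|\le C\sqrt N$. The real dimension is $2N+2$, so the choice $N=\lceil C/\eta\rceil$ proves all four claims. To return to the original units, replace $F(z)$ by $r\rho F(z/r)$ and $w(t)$ by $\rho w(2t/\delta)$.

For $m\ge1$, let $x=(z,y)$ with $y\in\mathbb R^m$. Set $f(x)=F(z)$ and $g_i(x)=\sinh(\nu y_i)$, and extend $w$ by zeros. Assumption 1 holds, and
$$U_\alpha(z,y)=\Big(-\nabla F(z),\ \big(-\tfrac\alpha\nu\tanh(\nu y_i)\big)_{i\le m}\Big).$$
Assumption 2 holds for large $\nu$. The variable $y$ is decoupled and converges to zero, at an exponential rate near zero. Thus $R=\{\|z\|<r\}\times\mathbb R^m$, and the solution $(Z(t),0)$ has the required properties. □

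**Remark 4.** By stability, an open set of initial points is trapped. We do not claim that this set contains the minimizer. The Hessian of $F$ is large, which is permitted because the escape condition of [6] involves only $E$ and $r$.

## V. Dimension and Amplitude of Traps Near the Threshold

The examples of Section IV grow in dimension and amplitude as $\eta\to0$. This section shows that both rates of growth are unavoidable.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $w$ be continuous and $(\delta,(1-\eta)\Phi)$-biased over $[0,\infty)$, where $0<\eta\le1/2$. If (3) has a trapped solution, then*
$$n\ge\frac c\eta\qquad\text{and}\qquad\sup_t\|w(t)\|\ge\frac{c\,\Phi}{\sqrt\eta},$$
*where $c>0$ depends only on $E\delta/r$.*

The idea is that near equality in Theorem 1 forces most increments over a short time $\Delta\gg\eta$ to have length about $\sqrt{2\Delta}$, and to point in new directions. The following lemma makes this precise in normalized units.

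**Lemma 4.** *There is $\gamma_0>0$, depending only on $\theta$, with the following property. Under the hypotheses of Theorem 3, let $N$ be a positive integer with $\gamma^2:=\eta N+1/N\le\gamma_0^2$. Then $\sup_t\|w(t)\|\ge\sqrt N$. Furthermore, for some $\ell\ge N/2$, there are vectors $p_j,q_j\in\mathbb R^n$, $1\le j\le\ell$, such that*
$$\|p_j\|,\|q_j\|\le2,\qquad\langle p_j,q_j\rangle\ge\tfrac12,\qquad\sum_{i<j}|\langle p_i,q_j\rangle|\le1.\tag{21}$$

*Proof.* Put $\epsilon=(1-\eta)\Phi$. For $\tau\ge1$, choose a unit vector $v(\tau)$ with $\langle w(t),v(\tau)\rangle\ge\epsilon$ for $|t-\tau|\le1$. The admissible pairs $(\tau,v)$ form a closed set, so the lexicographically smallest choice is measurable. Define the slack
$$S(\tau)=\int_{\tau-1}^{\tau+1}\big(\langle w(t),v(\tau)\rangle-\epsilon\big)\,dt.$$
Its integrand is nonnegative, and $S\le2+2E$ by (9).

For a bounded measurable function $\varphi$ defined for large times, let $\mathsf M\varphi$ be the limit of $k^{-1}\int_k^{2k}\varphi$ along a fixed free ultrafilter on $\mathbb N$. This mean is linear, positive and translation invariant. Write $\|\varphi\|_{\mathsf M}^2=\mathsf M\|\varphi\|^2$. If $\mu$ is a finite signed measure with compact support and $\check\mu$ is its reflection, Fubini's theorem gives
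$$\mathsf M\langle\mu*\varphi_1,\varphi_2\rangle=\mathsf M\langle\varphi_1,\check\mu*\varphi_2\rangle,$$
since the boundary errors are $O(1/k)$.

*Step 1: near equality.* Consider
$$X=(x,\ u/\theta,\ 0),\qquad Y=(-D*v,\ \theta K*v,\ H*v).$$
We have $\|X\|_{\mathsf M}\le A$. By Lemma 1, $|\widehat D|^2+\theta^2\widehat K^2+\widehat H^2=1$. Thus $\check D*D+\theta^2K*K+H*H$ is the unit mass at zero, and $\|Y\|_{\mathsf M}=1$. Moreover, by Lemma 1 and (10),
$$\mathsf M\langle X,Y\rangle=\mathsf M\langle K*w,v\rangle\ge(1-\eta)A+\tfrac12\cos\theta\;\mathsf MS.$$
Expanding the square yields
$$\|X-AY\|_{\mathsf M}^2+A\cos\theta\;\mathsf MS\le2A^2\eta.$$
Let $\mu_\pm=H\mp D$. By (12), $\mu_\pm$ is $e_\pm$ plus a smooth density on $[-1,1]$, and its total mass is $\cos\theta$. The first and third components of $X-AY$ give
$$\mathsf MS\le C\eta,\qquad\|x\mp A\mu_\pm*v\|_{\mathsf M}\le C\sqrt\eta.\tag{22}$$

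*Step 2: directions of the increments.* Put $\Delta=1/N$ and define
$$p(t)=\frac1{\sqrt{2\Delta}}\int_{t-\Delta}^tw(s)\,ds,\qquad q(t)=\frac A{\sqrt{2\Delta}}\big(v(t-1)-v(t-1-\Delta)\big).$$
By (9), $\sqrt{2\Delta}\,p(t)$ differs from $x(t)-x(t-\Delta)$ by at most $E\Delta$. Apply (22) with $\mu_+$ at both times. The density part of $\mu_+$ changes by at most $C\Delta$ in $L^1$ under a shift by $\Delta$. Therefore
$$\|p-q\|_{\mathsf M}\le C(\sqrt\eta+\Delta)/\sqrt\Delta\le C\gamma.\tag{23}$$

The intervals $[t-(i+1)\Delta,t-i\Delta]$, for $1\le i\le N$, do not overlap. They lie in the windows of both $v(t-1)$ and $v(t-1-\Delta)$. In $\langle p(t-i\Delta),q(t)\rangle$, the two terms $\epsilon\Delta$ cancel and only the slacks remain. Thus
$$\Gamma(t):=\sum_{i=1}^N|\langle p(t-i\Delta),q(t)\rangle|\le\frac A{2\Delta}\big(S(t-1)+S(t-1-\Delta)\big),$$
and (22) gives
$$\mathsf M\Gamma\le C\gamma^2.\tag{24}$$

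*Step 3: lengths of the increments.* Now apply (22) with $\mu_+$ at time $t$ and with $\mu_-$ at time $t-\Delta$. Let $\mu$ be the sum of $\mu_+$ and the translate of $\mu_-$ by $+\Delta$, restricted to $[-1+\Delta,1]$. The restriction keeps both atoms and discards total variation at most $C\Delta$. Hence $|\mu|(\mathbb R)\le C$ and $|\mu(\mathbb R)-2\cos\theta|\le C\Delta$. The function $\tilde p=A\,\mu*v/\sqrt{2\Delta}$ satisfies
$$\|p-\tilde p\|_{\mathsf M}\le C\gamma.\tag{25}$$
For $s\in[-1+\Delta,1]$, the window of $v(t-s)$ contains $[t-\Delta,t]$, so
$$0\le\sqrt{2\Delta}\,\langle p(t),v(t-s)\rangle-\epsilon\Delta\le S(t-s).$$
Integrating against $\mu$ gives
$$\Big|\langle p,\tilde p\rangle-\frac{A\epsilon}2\mu(\mathbb R)\Big|\le\frac A{2\Delta}\,|\mu|*S.$$
Since $A\epsilon\cos\theta=1-\eta$ by (10), it follows that
$$\mathsf M|\langle p,\tilde p\rangle-1|\le C\gamma^2.\tag{26}$$

*Step 4: selection.* Call a time *good* if $\Gamma\le1$ and each of $\|p-q\|$, $\|p-\tilde p\|$ and $|\langle p,\tilde p\rangle-1|$ is at most $0.1$. For small $\gamma_0$, Markov's inequality and (23)–(26) show that the indicator of the good times has mean at least $1/2$.

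At a good time, $\big|\|p\|^2-1\big|\le0.1(1+\|p\|)$, so $0.9\le\|p\|\le1.1$. It follows that $\|q\|\le1.2$ and $\langle p,q\rangle\ge0.72$. The definition of $p$ also gives $\sup_t\|w(t)\|\ge0.9\sqrt{2N}\geq\sqrt N$.

By translation invariance of $\mathsf M$, some progression $t+\Delta,\dots,t+N\Delta$ contains at least $N/2$ good times. The values of $p$ and $q$ at these times, taken in increasing order, satisfy (21). □

*Proof of Theorem 3.* Since $n\ge1$ and $\|w\|\ge\Phi/2$, it suffices to treat $\eta$ below a constant that depends on $\theta$. For such $\eta$, Lemma 4 applies with $N=\lfloor\gamma_0^2/(2\eta)\rfloor$. This gives the amplitude bound.

For the dimension, let $V_j=I+\sum_{i\le j}p_ip_i^T$. By (21), $q_j^TV_{j-1}q_j\le5$. The Cauchy–Schwarz inequality gives
$$\tfrac14\le\langle p_j,q_j\rangle^2\le5\,p_j^TV_{j-1}^{-1}p_j.$$
Consequently,
$$\det V_j=\big(1+p_j^TV_{j-1}^{-1}p_j\big)\det V_{j-1}\ge\tfrac{21}{20}\det V_{j-1}.$$
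On the other hand, $\det V_\ell\le(\operatorname{tr}V_\ell/n)^n\le(1+4\ell/n)^n$. Thus $(21/20)^{\ell/n}\le1+4\ell/n$, which bounds $\ell/n$ by an absolute constant. Hence $n\ge cN\ge c/\eta$. □

**Corollary 1.** *Fix $E,r,\delta,\epsilon,\alpha>0$ and $m\ge0$. The following are equivalent:*

1. *In every dimension, for every problem with $m$ constraints satisfying Assumptions 1 and 2, and for every continuous $w$ that is $(\delta,\epsilon)$-biased over $[0,\infty)$, no solution of (3) is trapped.*
2. *$\epsilon\ge\Phi$.*

*Proof.* If $\epsilon<\Phi$, Theorem 2 supplies a trapped solution. If $\epsilon\ge\Phi$, a trapped solution would satisfy the hypotheses of Theorem 3 for every $\eta\in(0,1/2]$. This is impossible for finite $n$. □

## VI. Numerical Example

Take $E=r=1$. Table I compares the window $2/(\epsilon-1)$ required in [6] with the exact dimension-free value $\delta^*$, obtained from (5) and (6).

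The last column comes from a trap in $\mathbb R^4$. In Lemma 3, after rescaling, use one circle of frequency $\omega$ whose radius and opposing drift are close to $1$, and one small circle that restores the energy balance. The first complex coordinate of $w$ is then a rotating perturbation of the type simulated in [6]. Its bias over a window of length $\delta<\pi/\omega$ is arbitrarily close to $(1+\omega)\cos(\omega\delta/2)$. With $\omega=2(\epsilon-1)$, a trap exists for every
$$\delta<\delta_4:=\frac1{\epsilon-1}\arccos\frac{\epsilon}{2\epsilon-1}.$$

TABLE I: Window lengths for $E=r=1$

| $\epsilon$ | Required in [6] | Exact value $\delta^*$ | Trap in $\mathbb R^4$ below $\delta_4$ |
|---|---|---|---|
| 2 | 2 | 1.48 | 0.84 |
| 1.1 | 20 | 6.61 | 4.11 |
| 1.01 | 200 | 22.1 | 14.0 |
| 1.001 | 2000 | 70.2 | 44.7 |

As $\epsilon\downarrow1$, the ratio $\delta_4/\delta^*$ tends to $2/\pi$. In this limit, the order in (8) is already attained with four variables, and high dimension is needed only for the constant.

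## VII. Conclusion

The escape condition $\epsilon>E+2r/\delta$ of [6] can be relaxed to $\epsilon\ge\Phi$ for eventual exit from the ball, and no further without additional information about the problem or the perturbation. A Bessel kernel certifies exit above the threshold, and its extremal frequencies generate stable traps below it. For fixed $E\delta/r$, these traps have the smallest possible orders of dimension and amplitude. The exact threshold in a given finite dimension remains open, as does the threshold under a bound on the Hessian of the objective.
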